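# A Sharp Threshold on the Number of Missing Data Patterns for Gaussian Graphical Model Selection

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A large system can rarely be measured all at once. Data arrive in a limited number of missing data patterns, each showing a small subset of the variables, and two variables that share no pattern have no empirical covariance. How many patterns does it take to determine the graphical model?

Chen [Che11] posed this as the completion of a matrix with a sparse inverse. Chen's convex program recovers the support under a restricted isometry condition, provided that the unobserved covariances leave only a small residual. The guarantees of Loh and Wainwright [LW12] and of Kolar and Xing [KX12] rely on every pair being observed. Vinci et al. [VDA19] allow unobserved pairs, but in general find only a superset of the edges among them. Chang et al. [CZA22] obtain exact recovery for approximately low-rank covariances, and Keret et al. [KTS26] combine marginal graphs to recover an equivalence class. Lugosi et al. [LTVZ21] need only a near-linear number of covariances, but query them adaptively and assume generic weights and bounded treewidth.

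Suppose that each pattern shows each of the $p$ variables with probability $\pi$. Observing all pairs then takes order $\pi^{-2}\log p$ patterns. We prove that on bounded-degree expanders, order $\pi^{-1}\log p$ patterns are necessary and sufficient for exact recovery. When patterns have expected size at least $\log^3p$, the threshold is sharp: *it coincides with the threshold for seeing each variable once*. No restricted isometry, small residual, genericity or girth is assumed.

## 2 Problem Setup and Notational Convention

Let $X\sim\mathcal N(0,\Sigma)$ and $K=\Sigma^{-1}$. Let $G=(V,E)$ be the graph on $V=\{1,\dots,p\}$ given by the nonzero off-diagonal entries of $K$. As in [Che11], there are $l$ patterns $o_1,\dots,o_l\subseteq V$, and each of $n$ i.i.d. samples is seen on an independently and uniformly chosen pattern. Put $\Omega=\bigcup_a o_a\times o_a$. For $(i,k)\in\Omega$, let $\Sigma^n_{ik}$ be the average of $x_ix_k$ over the samples showing both variables.

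The patterns are *random with rate $\pi$* if the events $k\in o_a$ are independent with probability $\pi$. The expected number of variables that are never seen is then
$$\mu=p(1-\pi)^l .$$

Write $M_j$ for column $j$ of a matrix $M$, and $N[j]$ for the set consisting of $j$ and its neighbors. Define
$$\partial S=\{i\in V:|N[i]\cap S|=1\},\qquad \nu_t(x)=|\{i:|x_i|>t\}|.$$
In particular, $\partial\{j\}=N[j]$.

Fix $d\ge2$ and $\alpha,\theta\in(0,1]$, and set $D=d+1$. The class $\mathcal K$ consists of the symmetric matrices $K$ satisfying:

1. $\theta I\preceq K\preceq I$.
2. $|K_{ij}|\ge\theta$ on every edge.
3. The maximum degree is at most $d$, and every $S$ with $2\le|S|\le\alpha p$ has
$$|\partial S|\ge\alpha|S|\quad\text{and}\quad|\partial S|>\max_{j\in S}|N[j]|.$$

The estimators know $d,\alpha,\theta,\pi$. The constant $C_0$ depends only on $d,\alpha$. All other constants, including those in $O(\cdot)$, may also depend on $\theta$. We take $p$ large, and "w.h.p." means with probability tending to one, uniformly over $\mathcal K$.

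## 3 Approach: Decoding the Covariance Matrix

The identity $\Sigma K_j=e_j$ gives a sparse linear dependence among the columns of $\Sigma$, valid in every row but one. We treat these dependences as parity checks. Each of our two estimators builds a family $\mathcal U$ of *candidates*, meaning vectors in $[-1,1]^p$ with at most $D$ nonzero entries. It then runs the following procedure.

**Extraction.** Let $\Pi$ project onto the orthogonal complement of the vectors selected so far. In phase $m=1,\dots,D$, keep selecting vectors $u\in\mathcal U$ with at most $m$ nonzero entries and
$$\|\Pi u\|_\infty\ge\theta^2/(4D)$$
until none is left. Let $U$ have the selected vectors as columns. Declare the support of its column $c$ to be $N[j]$, where $j=\arg\max_k (U^{-1})_{ck}^2/\Sigma^n_{kk}$.

**Estimator (LP).** For $|T|=D$, let $R(T)=\{i\notin T:(i,k)\in\Omega\text{ for all }k\in T\}$. Given a tolerance $\delta$, take
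$$\mathcal U=\bigcup_{|T|=D}\Big\{u\in[-1,1]^T:\ \Big|\sum_{k\in T}\Sigma^n_{ik}u_k\Big|\le D\delta\ \text{ for all } i\in R(T)\Big\}.$$
To make a selection, maximize $\pm(\Pi u)_i$ for each $i$, each $T$ and each choice of $m$ coordinates in $T$. In total, this requires $O(p^{D+2})$ linear programs in at most $D$ variables.

**Estimator (FIT).** When few pairs are observed, $R(T)$ is usually empty, so we first reconstruct most of every column of $\Sigma$. This uses a fitting set $\Omega_0\subseteq\Omega$. It also uses, for each variable $k$ and round $r\le r_*$, a list of $L$ *test rows* $i$ with $(i,k)\in\Omega$. Section 4.2.3 explains how these are drawn. The parameters are
$$B=D/\theta,\qquad h=\frac{\alpha p}{100D},\qquad L=\lceil 2D(100/\alpha)^2\log p\rceil,$$
$$r_*=\lceil (D/\alpha)\log p\rceil,\qquad g=\lceil (D/\alpha)\log(12D)\rceil,\qquad t_r=2Dp^{C_1}(4B^{g+1})^r\epsilon .$$
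Here $C_1$ comes from Lemma 3, and $\epsilon$ is a sufficiently small inverse power of $p$.

1. *Round.* Draw $\xi$ uniformly from $[0,1]$, and set $Y_{ik}=\epsilon\lfloor\Sigma^n_{ik}/\epsilon+\xi\rfloor$.
2. *Fit.* Find $K'\in\mathcal K$ whose inverse $\Sigma'$ satisfies $|\Sigma'_{ik}-Y_{ik}|\le\epsilon$ on $\Omega_0$. Start a dictionary with the columns of $\Sigma'$. All variables are initially unresolved.
3. *Repair.* In round $r=1,\dots,r_*$, put $\tau=Bt_{r-1}$. For each unresolved $k$, seek a linear combination $y$ of $d$ dictionary vectors that *passes the test*: $|y_i-Y_{ik}|>\tau$ on at most a fraction $2Dh/p$ of the test rows. Given such a $y$, seek $z$ with
$$\nu_{2\tau}(z-y)\le3Dh,\qquad \nu_{t_0}(K'z)\le\alpha h/4.\tag{1}$$
If both exist, declare $k$ resolved and set $Z_k=z$. Add $Z_k$ to the dictionary at the end of the round.
4. *Extract.* Let $\mathcal U$ consist of the candidates $u$ with $\nu_{Dt_{r_*}}(Zu)\le Dh+1$.

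Each choice follows a fixed rule that uses only the inputs of that search. Unlike (LP), this estimator uses exhaustive search.

## 4 Theoretical Guarantee

### 4.1 Main Result

**Theorem 1.** *There are constants $C_0,C$ with the following property. Let $K\in\mathcal K$, and let the patterns be random with rate $\pi\in[2/p,1/2]$. Suppose that*
$$n\ge l\,(\pi^{-1}\log p)^C$$
*and that one of the following holds:*

*(a) $l\ge C_0\pi^{-1}\log p$;*

*(b) $\pi p\ge\log^3p$ and $\mu\to0$.*

*Then $E$ is recovered exactly w.h.p. The estimator is (LP) if $\pi^Dp\ge C_0\log p$, and (FIT) otherwise.*

*Conversely, suppose that $\mu\to\infty$ and that $G$ has no isolated vertex. For every $n$ and every estimator, the probability of recovering $E$, averaged over all relabelings of $K$, tends to zero.*

The polynomial-time estimator also handles adversarial patterns, and small patterns if there are enough of them.

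**Theorem 2.** *For $K\in\mathcal K$, (LP) with a suitable $\delta$ recovers $E$ w.h.p. in each of the following cases.*

*(a) The patterns are arbitrary, each column of $\Sigma$ has at most $b\le\alpha p/D-1$ entries outside $\Omega$, and $n\ge l(b+2)^C\log p$.*

*(b) The patterns are random, and w.h.p. every variable lies in at least $m$ of them. Moreover, $q=1-(1-\pi)^m$ satisfies $q^Dp\ge C_0\log p$ and $n\ge l(q^{-1}\log p)^C$.*

**Explanations.**

(a) At $\pi=2/p$, Theorem 1 uses $O(p\log p)$ random covariance entries. The number of patterns required does not depend on the edge strength or the condition number.

(b) With $l$ of order $\pi^{-1}\log p$, the sample size is polynomial in $\pi^{-1}\log p$. For constant $\pi$ it is polylogarithmic in $p$. We do not claim that the exponent is optimal.

(c) Let $H$ be the part of $\Sigma$ outside $\Omega$. The analysis in [Che11] needs the residual $HKH$ to be small, whereas here it can diverge. Suppose that $G$ has no isolated vertex and $l\pi^2\to0$. For a neighbor $j$ of $k$, the equation $(\Sigma K)_{kj}=0$ forces the off-diagonal part of $\Sigma_k$ to have norm at least $\theta$. By Markov's inequality, $\|H\|_F^2\ge\theta^2p/2$ w.h.p., and then
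$$\|HKH\|_F\ge\operatorname{tr}(HKH)/\sqrt p\ge\theta^3\sqrt p/2 .$$

(d) Condition 3 concerns only the graph. It is not assumed in [Che11], so the two sets of hypotheses are not nested. Some structural condition is unavoidable: in an equally weighted perfect matching, two unobserved edges can be rewired to two other unobserved pairs without changing the law of the data.

### 4.2 Proof of the Theorems

We first show that the sparsest approximate dependences are the columns of $K$, which yields Theorem 2. We then show that the fit is correct on most columns and that the repair step corrects the rest.

Several ingredients are borrowed. Peeling by unique neighbors comes from expander codes [SS96]; see [JXHC08] for sparse recovery and [KKMR21] for precision matrices on expanders. Greedy selection of sparse vectors appears in [SWW12], and the constraints of (LP) resemble those of [CLL11]. Sign-pattern counting was used for low-rank completion in [SAJ04], and random rounding for reproducibility in [ILPS22]. The repair step is related to tensor codes [DSW06] and to zero forcing [WTC18].

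We use two standard facts. First, $M\ge v\ge2$ real polynomials of degree at most $\Delta$ in $v$ variables have at most
$$(50\Delta M/v)^v\tag{2}$$
sign vectors in $\{-1,0,1\}^M$ [Mat02, Theorem 6.2.1].

Second, for any patterns and any $\delta\le1$,
$$n\ge C'l\delta^{-2}\log p\quad\Longrightarrow\quad\max_{(i,k)\in\Omega}|\Sigma^n_{ik}-\Sigma_{ik}|\le\delta\ \text{ w.h.p.}\tag{3}$$
Indeed, by the Chernoff bound, w.h.p. every pair in $\Omega$ appears in at least $n/(2l)$ samples. Bernstein's inequality for the subexponential products $X_iX_k$ and a union bound then give (3).

#### 4.2.1 Peeling and Uniqueness

**Lemma 3.** *Let $K\in\mathcal K$, $F\subseteq V$, $t>0$ and $2\le s\le\alpha p$. Suppose that $\nu_t(x)\le s$ and $|(Kx)_i|\le t$ for $i\notin F$.*

*(i) For every integer $r\ge0$, $\ \nu_{B^rt}(x)\le(1-\alpha/D)^rs+|F|/\alpha$.*

*(ii) If $|F|\le D$, there is a set $S$ with $|S|\le2D/\alpha$ and $\partial S\subseteq F$ such that $|x_i|\le s^{C_1}t$ for $i\notin S$.*

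**Proof.** Let $S_r=\{i:|x_i|>B^rt\}$. Take $i\in\partial S_r\setminus F$, and let $k$ be the only element of $N[i]\cap S_r$. Nonzero entries of $K$ have absolute value in $[\theta,1]$, so
$$\theta|x_k|\le t+dB^rt\le DB^rt .$$
Hence $k\notin S_{r+1}$. Each $k$ arises from at most $D$ indices $i$, so
$$|S_{r+1}|\le|S_r|-|\partial S_r\setminus F|/D\le(1-\alpha/D)|S_r|+|F|/D .$$
Iterating proves (i).

If $|F|\le D$, then $|S_r|\le2D/\alpha$ at $r=\lceil(D/\alpha)\log s\rceil$. The sets shrink strictly until $\partial S_r\subseteq F$, which takes at most $2D/\alpha$ further steps. At that point $B^r\le s^{C_1}$ for a constant $C_1$. ∎

**Lemma 4.** *There is a constant $C_2$ such that the following holds for $2\le s\le\alpha p$ and $0<t\le s^{-C_2}$. Suppose that the candidate family $\mathcal U$ contains every column of $K$, that $\nu_t(\Sigma u)\le s$ for all $u\in\mathcal U$, and that $|\Sigma^n_{kk}-\Sigma_{kk}|\le t$ for all $k$. Then Extraction returns $E$.*

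**Proof.** Put $\eta=s^{C_1}t$, which is smaller than any prescribed constant when $C_2$ is large. For $u\in\mathcal U$, apply Lemma 3(ii) with $x=\Sigma u$ and $F=\operatorname{supp}u$. The vector $u-\sum_{j\in S}x_jK_j$ has $O(1)$ nonzero entries, each at most $D\eta$ in absolute value. Thus, in Euclidean norm,
$$u=\sum_{j\in S}x_jK_j+O(\eta),\qquad\partial S\subseteq\operatorname{supp}u,\tag{4}$$
where $|S|=O(1)$ and $|x_j|\le\sqrt D/\theta$.

We prove two claims by induction.

- The selected vectors can be indexed by a set $J\subseteq V$ so that $u^{(j)}=c_jK_j+O(\eta)$, with $\operatorname{supp}u^{(j)}=N[j]$ and $|c_j|\ge\theta^2/(8D)$.
- After phase $m$, $J$ contains every $j$ with $|N[j]|\le m$.

Under the first claim, the matrix with columns $u^{(j)}/c_j-K_j$ has at most $D$ nonzero entries per row and column. Its operator norm is therefore $O(\eta)$. In particular, $\|\Pi K_j\|_2=O(\eta)$ for $j\in J$.

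Suppose that $u$ is selected in phase $m$. If $S\subseteq J$ in (4), then $\|\Pi u\|_2=O(\eta)$, contradicting the selection rule. So there is $j\in S\setminus J$, and
$$|\partial S|\le|\operatorname{supp}u|\le m\le|N[j]| .$$
Condition 3 forces $S=\{j\}$, and hence $\operatorname{supp}u=N[j]$. Since $\|u\|_2\ge\theta^2/(4D)$ and $\|K_j\|_2\le1$, we get $|x_j|\ge\theta^2/(8D)$. The first claim is preserved.

For $j\notin J$ and any coefficient vector $a$,
$$\Big\|K_j-\sum_{i\in J}a_iu^{(i)}/c_i\Big\|_2\ge\theta\sqrt{1+\|a\|_2^2}-O(\eta)\|a\|_2\ge\theta/2 .$$
Consequently $\theta^2/4\le\langle K_j,\Pi K_j\rangle\le D\|\Pi K_j\|_\infty$. Phase $m$ cannot end while some $j\notin J$ has $|N[j]|\le m$, which proves the second claim.

At the end $J=V$. The row of $U^{-1}$ corresponding to $u^{(j)}$ has entries $(\Sigma_{jk}+O(\eta))/c_j$. The labeling rule thus maximizes $\Sigma_{jk}^2/\Sigma_{kk}+O(\eta)$ over $k$. Since $\Sigma\succeq I$, for $k\ne j$ we have
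$$\Sigma_{jj}-\Sigma_{jk}^2/\Sigma_{kk}=\min_a\operatorname{Var}(X_j-aX_k)\ge1 .$$
So the maximizer is $j$. ∎

#### 4.2.2 Analysis of the Linear Programs

**Proof of Theorem 2.** Work on the event in (3). If $T\supseteq N[j]$, then $\Sigma K_j$ vanishes on $R(T)$, so $K_j\in\mathcal U$. Also, every $u$ in the polytope indexed by $T$ satisfies $|(\Sigma u)_i|\le t$ on $R(T)$, where $t=2D\delta$.

In each case below, choose $\delta$ so that $t=s^{-C_2}$. The stated sample sizes then suffice for (3). By Lemma 4, it remains to show $\nu_t(\Sigma u)\le s$.

In case (a), take $s=D(b+1)$ and note that $|V\setminus R(T)|\le s$.

In case (b), take $s=D+4Dq^{-D}\log p$, which is at most $\alpha p$ for large $C_0$. Fix $T$ and condition on which patterns contain each of its elements, supposing that each lies in at least $m$. The events $i\in R(T)$, for $i\notin T$, are independent. Each is an intersection of $D$ increasing events of probability at least $q$. By Harris's inequality, it has probability at least $q^D$.

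By (2), there are at most $(100p)^D$ sets $\{i\notin T:|(\Sigma u)_i|>t\}$ with $u\in\mathbb R^T$. Such a set of size at least $s-D$ misses $R(T)$ with probability at most $p^{-4D}$. A union bound over these sets and all $T$ finishes the proof. ∎

#### 4.2.3 Construction of an Initial Fit

For (FIT), we use (3) with $\delta=\epsilon p^{-3}$. With probability at least $1-2/p$, none of the numbers $\Sigma_{ik}/\epsilon+\xi$ lies within $p^{-3}$ of an integer. Thus w.h.p. the estimator behaves exactly as if its input were
$$Y_{ik}=\epsilon\lfloor\Sigma_{ik}/\epsilon+\xi\rfloor .$$
From now on we analyze this input, with $\xi$ fixed. It is defined for all pairs, satisfies $|Y_{ik}-\Sigma_{ik}|\le\epsilon$, and does not depend on the patterns.

For $K'\in\mathcal K$, define its *bad set* $\mathcal B=\{(i,k):|\Sigma'_{ik}-\Sigma_{ik}|>2\epsilon\}$. Call a column *heavy* if it has more than $h$ bad entries. The true $K$ is feasible in Step 2, and every feasible $K'$ has $\mathcal B\cap\Omega_0=\emptyset$. Set $\gamma=\alpha^2/(800D^2)$.

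**Lemma 5.** *Under (a) or (b) of Theorem 1, the constructions of $\Omega_0$ and the test rows given below succeed w.h.p. Moreover, w.h.p. every feasible $K'$ has at most $\gamma p$ heavy columns.*

**Proof.** There are at most $p^{Dp}$ graphs of maximum degree at most $d$. For a fixed graph, $\mathcal B$ is determined by the signs of the $2p^2$ polynomials
$$\operatorname{adj}(K')_{ik}-(\Sigma_{ik}\pm2\epsilon)\det K' .$$
These have degree at most $p$, in between $p$ and $Dp$ variables. By (2), there are at most $p^{4Dp}$ bad sets in all. It therefore suffices to show that, on a common event of high probability, a fixed bad set with more than $\gamma p$ heavy columns misses $\Omega_0$ with probability at most $p^{-5Dp}$.

A uniformly random subset of a given size yields up to that many i.i.d. uniform elements of $V$. To produce them, draw i.i.d. uniform labels and map their distinct values into the subset by a random injection.

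*Case (a).* Condition on the pattern sizes. We obtain $\sum_a\lfloor|o_a|/2\rfloor$ i.i.d. uniform pairs in $V^2$, all belonging to $\Omega$. W.h.p. $\sum_a|o_a|\ge3l\pi p/4$. As $\pi p\ge2$, there are then at least $l\pi p/8$ pairs. Split them into two groups, each of size at least $(C_0/20)p\log p$.

The first group is $\Omega_0$. A bad set with more than $\gamma p$ heavy columns has density at least $\gamma h/p$, a positive constant. For large $C_0$, it is missed with probability at most $p^{-5Dp}$.

For large $C_0$, w.h.p. each $k$ occurs at least $L$ times as a second coordinate in the second group. The first coordinates of its first $L$ occurrences are its test rows in every round. Given $\Omega_0$ and the second coordinates, the rows in these $p$ lists are i.i.d. uniform.

*Case (b).* Discard all but the first $\lceil2\pi^{-1}\log p\rceil$ patterns, which preserves $\mu\to0$. Then
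$$\tfrac12\log p\le l\pi\le3\log p,\qquad l\le3p/\log^2p .$$
Choose a constant $\zeta>0$ with $(\gamma/8)\log(\gamma/(2e\zeta))\ge5D$. Then choose a constant $\Lambda$ with $\Lambda\zeta h\ge2p$ and $\Lambda p/l\ge2r_*L$. Define $\pi'$ by
$$(1-\pi')(1-\Lambda/l)^2=1-\pi .$$

Using extra randomness, write $o_a=T_a\cup P_a\cup Q_a$, where the three sets are independent and random with rates $\pi'$, $\Lambda/l$ and $\Lambda/l$. Put $w=l\pi'p$. Since $l\pi'\ge l\pi-2\Lambda$, we have $w\ge\frac14p\log p$. The following hold w.h.p.

1. The sets $T_a$ cover $V$, since the expected number of uncovered variables is at most $e^{4\Lambda}\mu$.
2. Every $Q_a$ has at least $r_*L$ elements, by the Chernoff bound.
3. Every set of size at least $h$ is disjoint from fewer than $\zeta l$ of the $P_a$. The failure probability is at most $2^p2^le^{-\Lambda\zeta h}\le(4/e^2)^p$.
4. Every set $W$ of size at least $\gamma p$ has $\sum_a|T_a\cap W|\ge\gamma w/2$. The failure probability is at most $2^pe^{-\gamma w/8}$.

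Take $\Omega_0=\bigcup_aP_a\times T_a$. From each $Q_a$, draw $r_*$ independent blocks of $L$ i.i.d. uniform rows. In round $r$, variable $k$ uses block $r$ of the first $a$ with $k\in T_a$.

Now fix a bad set $\mathcal B$ whose set $W$ of heavy columns has size above $\gamma p$. Condition on sets $P_a$ satisfying item 3, and let
$$\mathcal A=\{(a,k):k\in W,\ (P_a\times\{k\})\cap\mathcal B=\emptyset\}.$$
Then $|\mathcal A|\le\zeta lp$. The number of $(a,k)\in\mathcal A$ with $k\in T_a$ is therefore binomial with mean at most $\zeta w$. If $\mathcal B$ misses $\Omega_0$ and item 4 holds, this number is at least $\gamma w/2$. The probability of that is at most
$$(2e\zeta/\gamma)^{\gamma w/2}\le p^{-5Dp}.\qquad∎$$

The fit may still be wrong on a constant fraction of the columns. Nevertheless, every true column of $\Sigma$ satisfies most of the fitted checks.

**Lemma 6.** *If $K'\in\mathcal K$ has at most $\gamma p$ heavy columns, then $\nu_{t_0}(K'\Sigma_k)\le\alpha h/4$ for every $k$.*

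**Proof.** At most $D\gamma p=\alpha h/8$ indices $j$ have a heavy index in $\operatorname{supp}K'_j$. For any other $j$, the vector
$$x=\Sigma K'_j=e_j+(\Sigma-\Sigma')K'_j$$
satisfies $\nu_{2D\epsilon}(x)\le Dh+1$ and $Kx=K'_j$. Lemma 3(ii) gives a set $S_j$ with $|S_j|\le2D/\alpha$ and $\partial S_j\subseteq\operatorname{supp}K'_j$, such that
$$|(K'\Sigma_k)_j|=|x_k|\le t_0\quad\text{for }k\notin S_j .$$

It remains to show that a given $k$ lies in only $O(1)$ of the sets $S_j$. If $k\in S_j$, let $S'$ be the set of vertices reachable from $k$ within $S_j$ by steps of $G$-distance at most two. No set $N[i]$ meets both $S'$ and $S_j\setminus S'$, so
$$\emptyset\ne\partial S'\subseteq\partial S_j\subseteq\operatorname{supp}K'_j .$$
Thus $\operatorname{supp}K'_j$ contains a vertex within distance $4D/\alpha$ of $k$. There are $O(1)$ such vertices, and each lies in at most $D$ column supports of $K'$. ∎

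#### 4.2.4 Repair of the Remaining Columns

**Lemma 7.** *W.h.p. every $k$ is resolved, and $\nu_{t_{r_*}}(Z_k-\Sigma_k)\le h$.*

**Proof.** *The tests are accurate.* Fix $k$, $r$ and a dictionary of at most $2p$ vectors. By (2), the combinations $y$ of $d$ dictionary vectors produce at most $p^{3d}$ sets $\{i:|y_i-Y_{ik}|>\tau\}$. Suppose that the test rows are independent of the dictionary. By Hoeffding's inequality, they estimate the densities of all these sets to within $Dh/p=\alpha/100$, except with probability $2p^{3d-4D}$.

In case (b), independence holds because each round uses new blocks. In case (a), consider the auxiliary run in which $k$ is never tried. Its dictionaries are independent of the test rows of $k$, and they equal the actual dictionaries in every round in which $k$ is tried. We apply the bound to these dictionaries.

A union bound over $k$ and $r$ shows that w.h.p., at every attempt,
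$$\nu_\tau(y-Y_k)\le Dh\ \Longrightarrow\ y\text{ passes}\ \Longrightarrow\ \nu_{2\tau}(y-\Sigma_k)\le3Dh.\tag{5}$$
Assume (5) and the conclusion of Lemma 5.

*Resolved columns are accurate.* If $y$ passes in round $r$, then $z=\Sigma_k$ satisfies (1), by (5) and Lemma 6. Hence $k$ is resolved. The error $x=Z_k-\Sigma_k$ has $\nu_{4\tau}(x)\le6Dh$. Also, $|(K'x)_i|\le2t_0\le4\tau$ outside a set of size at most $\alpha h/2$. Lemma 3(i), applied to $K'$ with $g$ steps, gives
$$\nu_{t_r}(Z_k-\Sigma_k)\le\frac{6Dh}{12D}+\frac h2=h.\tag{6}$$
So the number of wrong entries does not grow from round to round, and the error level grows only by a constant factor.

*All columns are resolved.* A column that is not heavy is resolved in round 1, since $y=\Sigma'_k$ passes. Let $W_r$ be the set of heavy columns unresolved after round $r$. At the start of round $r$, each $i\notin W_{r-1}$ has a dictionary vector $z^{(i)}$ with $\nu_{t_{r-1}}(z^{(i)}-\Sigma_i)\le h$.

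Take $j\in\partial W_{r-1}$, with $N[j]\cap W_{r-1}=\{k\}$, and put
$$y=-K_{kj}^{-1}\sum_{i\in N[j]\setminus\{k\}}K_{ij}z^{(i)} .$$
Since $\Sigma K_j=e_j$, this vector is within $dt_{r-1}/\theta+\epsilon\le\tau$ of $Y_k$ in all but $dh+1\le Dh$ rows. It therefore passes, and $k$ is resolved. Each $k$ arises from at most $D$ indices $j$, so
$$|W_r|\le(1-\alpha/D)|W_{r-1}|.$$
Hence $W_{r_*}$ is empty, and (6) completes the proof. ∎

**Proof of Theorem 1.** Both (a) and (b) imply $\mu\to0$. If $\pi^Dp\ge C_0\log p$, apply Theorem 2(b) with $m=1$.

Otherwise, use (FIT). By Lemma 7, the family in Step 4 contains every $K_j$, and each of its members satisfies
$$\nu_{2Dt_{r_*}}(\Sigma u)\le2Dh+1\le\alpha p .$$
Since $r_*=O(\log p)$, we have $t_{r_*}\le p^{O(1)}\epsilon$. Lemma 4 therefore applies when $\epsilon$ is a sufficiently small inverse power of $p$. In this case $\pi^{-1}\log p\ge p^{1/D}$, so for large $C$ the assumed sample size gives (3) with $\delta=\epsilon p^{-3}$.

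For the converse, replace $K$ by $(K_{\sigma(i)\sigma(j)})_{i,j}$, where $\sigma$ is a uniform permutation. The number $M$ of unseen variables is binomial with mean $\mu$, so $M\to\infty$ in probability. Condition on the patterns and on the values of $\sigma$ at the seen variables. The data and the estimate are then independent of the remaining values of $\sigma$.

Fix an unseen variable $i$. A correct estimate must give it a neighbor; let $k$ be the first one. Given also the estimate and $\sigma(k)$, the value $\sigma(i)$ is uniform on at least $M-1$ vertices. At most $d$ of them are adjacent to $\sigma(k)$, so the conditional success probability is at most $d/(M-1)$. ∎

## 5 Example

Take any graph of maximum degree $d_1$, such as a grid or a union of small cliques. Add the edges of a random $d_0$-regular graph with $d_0\ge3d_1+8$, and put $d=d_0+d_1$.

By [HLW06, Theorem 4.16], there is $\alpha>0$ such that w.h.p. every set $S$ of size at most $\alpha p$ has at least $(d_0-17/8)|S|$ neighbors outside $S$ in the random graph. Counting incidences gives
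$$|\partial S|\ge2\Big|\bigcup_{j\in S}N[j]\Big|-D|S|\ge(d_0-d_1-13/4)|S| .$$
For $|S|\ge2$ this exceeds both $D$ and $|S|$, so Condition 3 holds. The class thus includes irregular graphs with many short cycles.

Set $K_{ii}=2/3$, and give the edges arbitrary signs and magnitudes in $[\theta,1/(3d)]$, where $\theta\le1/(3d)$. The eigenvalues lie in $[1/3,1]$, so $K\in\mathcal K$.

With $\pi=p^{-1/2}$, the recovery threshold is $(1+o(1))\sqrt p\log p$ patterns, whereas observing every pair takes order $p\log p$. At the threshold, the expected fraction of edges whose endpoints are ever seen together is only $O(p^{-1/2}\log p)$.

## 6 Concluding Remarks

On bounded-degree expanders, the number of patterns needed for model selection is governed by coverage of the variables rather than of the pairs. The threshold is sharp for expected pattern size at least $\log^3p$, and is determined within a constant factor down to size two. Linear programming attains it when $\pi\ge(C_0\log p/p)^{1/(d+1)}$.

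Whether polynomial time is possible at the threshold for smaller $\pi$ remains open. So do the best exponent in the sample size and the extension to growing degrees.
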